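\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\CD}{{}^{C}_{a}D^{\alpha}_{t}}
\newcommand{\RD}{{}_{t}D^{\alpha}_{b}}
\newcommand{\Dp}{\mathcal{D}_{+}}
\newcommand{\Dm}{\mathcal{D}_{-}}

\begin{document}

\title{A correction and a short proof of the Noether-type theorem for Lagrangians with fractional derivatives of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazo, Frederico and Carvalho-Neto stated a Noether-type theorem for Lagrangians containing Caputo derivatives of $f(q)$ and $g(\dot q)$. We show that the theorem is false as stated, and we give a short, self-contained proof of a corrected version. It covers the same form of Lagrangian and the same transformations of space and time, under explicit regularity assumptions. Continuing functions into the past by constants removes the moving terminal of the Caputo derivative. The classical proof of Noether's theorem then needs only one new identity, which comes from shifting an interval of integration. No extended Lagrangian, infinite series or convergence condition is used. As examples, we correct the conservation laws of two jerk Lagrangians.
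\end{abstract}

\noindent\textbf{Keywords:} fractional Noether-type theorem; Caputo derivative; Marchaud derivative; jerk systems.

\section{Introduction}

Fractional derivatives entered Lagrangian mechanics with the work of Riewe \cite{Riewe}, who used them to describe friction. It is natural to ask what becomes of Noether's theorem in this setting. There are two obstacles. A fractional derivative obeys no simple product rule, and it depends on a terminal which moves when time is transformed.

Frederico and Torres \cite{FT} approached the question by treating time as an additional dependent variable. Ferreira and Malinowska \cite{FM} found a counterexample to a theorem obtained in this way. Cresson and Szafra\'nska \cite{CS} located the gap in the method and repaired it for affine transformations of time. The most direct proof that we know, and the closest to ours, is due to Atanackovi\'c, Konjik, Pilipovi\'c and Simi\'c \cite{AKPS}. For Lagrangians $L(t,q,{}_aD_t^\alpha q)$ they differentiate the invariance condition and insert the Euler--Lagrange equation. They treat fixed and moving terminals separately, assuming $q(a)=0$ in the second case. Bourdin, Cresson and Greff \cite{BCG} wrote the nonlocal part of the conserved quantity as an infinite series, under a convergence condition.

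Lazo, Frederico and Carvalho-Neto \cite{LFC} combined the method of \cite{FT} with the series of \cite{BCG} to treat Lagrangians containing Caputo derivatives of $f(q)$ and $g(\dot q)$. Their main result is \cite[Theorem 3.8]{LFC}; we refer throughout to the arXiv version. \emph{That statement cannot be proved, because it is false}: Section \ref{ex1} gives an example satisfying its hypotheses in which the alleged constant equals $(t-b)^2/2$. What we prove instead is Theorem \ref{main}, which gives the correct constant of motion. It places no restriction on $q(a)$, allows non-affine transformations of time, and drops the convergence condition. It does assume some regularity which is not stated in \cite{LFC}; see Remark \ref{reg}.

We keep the classical scheme of proof, as in \cite{AKPS}, and remove both obstacles by writing the derivatives in Marchaud's form. The terminal then disappears from the operator, so there are no cases to distinguish and no terminal terms to compute. The product rule is replaced by an identity for translations, so neither fractional integration by parts nor a series is needed. Both devices have precedents. Marchaud's form is classical \cite{SKM}, and its use for Caputo derivatives through a constant past appears, for instance, in \cite{ACV}. Double integrals coupling the past to the future occur in the conservation laws of action-at-a-distance electrodynamics \cite{WF}, of nonlocal Lagrangians \cite{BS,HL}, and of fractional equations \cite{AKPS,Luk}. Our Lemma \ref{green} is a variant of \cite[Lemma 13]{AKPS} and of the nonlocal Green formula in \cite{BS}. Our contribution consists of the counterexamples, the corrected statement, and the short proof obtained by combining these devices.

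Section \ref{calc} contains the fractional calculus that we need. The theorem is proved in Section \ref{noether}. Section \ref{examples} gives the counterexamples and applications, and Section \ref{concl} concludes.

\section{The Riemann--Liouville, Caputo and Marchaud Derivatives}
\label{calc}

Fix $0<\alpha<1$ and $a<b$. For $h>0$ put
\[
m(h)=\frac{\alpha\,h^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad
k(h)=\int_h^\infty m(s)\,ds=\frac{h^{-\alpha}}{\Gamma(1-\alpha)}.
\]

\begin{definition}[Fractional derivatives]
The left Caputo and right Riemann--Liouville derivatives are
\[
\CD x=\frac{d}{dt}\int_a^t k(t-s)\bigl(x(s)-x(a)\bigr)ds,\qquad
\RD y=-\frac{d}{dt}\int_t^b k(r-t)\,y(r)\,dr .
\]
The Marchaud derivatives of a function on $\R$ are
\[
\mathcal D_\pm x(t)=\int_0^\infty m(h)\bigl(x(t)-x(t\mp h)\bigr)dh .
\]
\end{definition}

The operator $\Dp$ annihilates constants and ignores the values of $x$ to the right of $t$. For $\delta>0$,
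\begin{equation}\label{split}
\Dp x(t)=\int_0^\delta m(h)\bigl(x(t)-x(t-h)\bigr)dh+k(\delta)x(t)-\int_{-\infty}^{t-\delta}m(t-s)x(s)\,ds .
\end{equation}
Suppose that $x\in L^1(\R)+L^\infty(\R)$ is $C^j$ on an open interval, with $j=1$ or $2$. Since $\int_0^\delta h\,m(h)\,dh<\infty$, formula \eqref{split} and dominated convergence show that $\Dp x$ is $C^{j-1}$ on that interval. By reflection, so is $\Dm x$.

\begin{lemma}[Product identity]\label{green}
Let $x,y\in L^1(\R)+L^\infty(\R)$ be $C^1$ on an open interval $I$, and let one of them belong to $L^1(\R)$. Put
\[
B[x,y](t)=\int_{-\infty}^t\int_t^\infty m(r-s)\,x(s)\,y(r)\,dr\,ds .
\]
Then, on $I$,
\begin{equation}\label{prod}
\frac{d}{dt}B[x,y]=y\,\Dp x-x\,\Dm y .
\end{equation}
\end{lemma}

\begin{proof}
The integral converges absolutely. Indeed, where $r-s$ is small, $x$ and $y$ are bounded and $h\,m(h)$ is integrable; elsewhere $m$ is bounded and integrable, and one of $x,y$ is in $L^1$. With $h=r-s$,
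\[
B[x,y](t)=\int_0^\infty m(h)\int_{t-h}^t x(s)y(s+h)\,ds\,dh .
\]
For $t_1<t_2$ in $I$ we have $\int_{t_2-h}^{t_2}-\int_{t_1-h}^{t_1}=\int_{t_1}^{t_2}-\int_{t_1-h}^{t_2-h}$, and hence
\[
B[x,y]\Big|_{t_1}^{t_2}=\int_0^\infty m(h)\int_{t_1}^{t_2}\bigl[x(t)y(t+h)-x(t-h)y(t)\bigr]dt\,dh .
\]
The bracket equals $y(t)(x(t)-x(t-h))-x(t)(y(t)-y(t+h))$, and its norm in $L^1(t_1,t_2)$ is $O(\min\{h,1\})$. By Fubini's theorem the right side is the integral over $[t_1,t_2]$ of the continuous function $y\,\Dp x-x\,\Dm y$.
\end{proof}

The lemma contains Marchaud's formulas. Let $x\in C[a,b]$ and $y\in L^1(a,b)$ be $C^1$ on $(a,b)$. Apply \eqref{prod} to the pairs $\bigl((x-x(a))\mathbf 1_{[a,b]},1\bigr)$ and $\bigl(1,y\mathbf 1_{[a,b]}\bigr)$. On $(a,b)$ this gives
\begin{equation}\label{marchaud}
\CD x=\Dp x,\qquad \RD y=\Dm y,
\end{equation}
where \emph{$x$ is continued to the left by the constant $x(a)$, and $y$ is continued by zero}.

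\section{The Euler--Lagrange Equation and the Noether-type Theorem}
\label{noether}

\subsection{The Euler--Lagrange equation}

Let $L\in C^2(\R^5)$ and $f,g\in C^2(\R)$. The action considered in \cite{LFC} is
\begin{equation}\label{action}
S[q]=\int_a^b L\bigl(t,q,\dot q,\CD F,\CD G\bigr)dt,\qquad F=f(q),\quad G=g(\dot q).
\end{equation}
Along a curve $q$ we write
\[
P=\partial_4L,\qquad R=\partial_5L,\qquad p=\partial_3L+g'(\dot q)\,\RD R,
\]
and we set $P=R=0$ outside $(a,b)$. In this notation the Euler--Lagrange equation of \cite{LFC} is
\begin{equation}\label{EL}
\dot p=\partial_2L+f'(q)\,\RD P .
\end{equation}

\begin{definition}[Extremal]\label{extremal}
An \emph{extremal} is a solution $q\in C^1[a,b]$ of \eqref{EL} on $(a,b)$ such that $q$ and $G$ are $C^2$ on $(a,b)$, and $\dot G$, $P$, $R$ are integrable on $(a,b)$.
\end{definition}

By \eqref{split} and \eqref{marchaud}, all five arguments of $L$ are $C^1$ on $(a,b)$ along an extremal. Hence so are $L$, $P$ and $R$.

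\begin{remark}\label{reg}
In \cite{LFC} it is assumed that $q\in C^1[a,b]$ and that $F,G$ are differentiable, and further differentiations are carried out formally. The regularity that we require of $f$, $g$, $q$ and of the groups below goes beyond what is stated there, and serves to justify each differentiation. It allows $\ddot q$ to be unbounded at both endpoints. On the other hand, we do not need the $C^\infty$ hypothesis $(\mathcal C)$ of \cite{LFC}, recalled in Section \ref{compare}.
\end{remark}

\subsection{The Noether-type theorem}

Let $\phi_1(\e,\cdot)$ and $\phi_2(\e,\cdot)$ be one-parameter groups of diffeomorphisms of $\R$, jointly $C^3$, acting on space and on time respectively. Put $\rho_\e=\phi_2(-\e,\cdot)$. The transform of a curve $q$ is
\[
q_\e(t)=\phi_1\bigl(\e,q(\rho_\e(t))\bigr),\qquad \phi_2(\e,a)\le t\le\phi_2(\e,b).
\]
Let $F_\e=f(q_\e)$ and $G_\e=g(\dot q_\e)$, continued to the left by their values at $\bar a=\phi_2(\e,a)$. By \eqref{marchaud}, their Caputo derivatives with terminal $\bar a$ are $\Dp F_\e$ and $\Dp G_\e$. The Lagrangian along $q_\e$ is therefore
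\begin{equation}\label{Le}
L_\e(t)=L\bigl(t,q_\e,\dot q_\e,\Dp F_\e,\Dp G_\e\bigr),
\end{equation}
and the operator $\Dp$ does not depend on $\e$.

\begin{definition}[Invariance]\label{inv}
The action is \emph{invariant along $q$} if, for all small $\e$ and all $[t_1,t_2]\subset(a,b)$,
\begin{equation}\label{invariance}
\int_{\phi_2(\e,t_1)}^{\phi_2(\e,t_2)}L_\e(t)\,dt=\int_{t_1}^{t_2}L_0(t)\,dt .
\end{equation}
\end{definition}

\begin{remark}\label{terminal}
Definition 3.7 of \cite{LFC} requires this equality along every solution of \eqref{EL} and for all $[t_1,t_2]\subseteq[a,b]$. The terminal is printed there as $\bar a=\phi_2(\e,t_1)$, while the proof of \cite[Corollary 3.9]{LFC} uses $\bar a=\phi_2(\e,a)$. Either reading implies \eqref{invariance}: the two agree on intervals $[a,t]$, and one subtracts the equalities for two such intervals.
\end{remark}

Along $q$ we use the generators
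\[
\xi(t)=\partial_\e\phi_1(0,q(t)),\qquad \tau(t)=\partial_\e\phi_2(0,t),\qquad \eta=\xi-\tau\dot q .
\]
For an extremal and a fixed $t\in(a,b)$, the derivatives of $q_\e(t)$ and $\dot q_\e(t)$ at $\e=0$ are $\eta$ and $\dot\eta$. The corresponding derivatives of $F_\e$ and $G_\e$, including their constant pasts, are
\begin{equation}\label{XY}
X=\begin{cases} f'(q)\,\eta&\text{on }(a,b),\\[2pt] f'(q)\,\xi\,\big|_{t=a}&\text{on }(-\infty,a),\end{cases}
\qquad
Y=\begin{cases} g'(\dot q)\,\dot\eta&\text{on }(a,b),\\[2pt] g'(\dot q)(\dot\xi-\dot\tau\dot q)\big|_{t=a}&\text{on }(-\infty,a).\end{cases}
\end{equation}
We set $X=Y=0$ elsewhere. The next lemma checks that we may differentiate under the integral defining $\Dp$.

\begin{lemma}[Differentiation under the integral]\label{var}
Along an extremal, $X$ and $Y$ belong to $L^1(\R)+L^\infty(\R)$ and are $C^1$ on $(a,b)$. For $t\in(a,b)$,
\[
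\partial_\e\Dp F_\e(t)\big|_{\e=0}=\Dp X(t),\qquad \partial_\e\Dp G_\e(t)\big|_{\e=0}=\Dp Y(t).
\]
\end{lemma}

\begin{proof}
We have $G_\e(s)=Z(\e,\rho_\e(s))$, where
\[
Z(\e,s)=g\left(\frac{\partial_q\phi_1(\e,q(s))\,\dot q(s)}{\partial_s\phi_2(\e,s)}\right)\quad(a\le s\le b),\qquad Z(\e,s)=Z(\e,a)\quad(s<a).
\]
For $|\e|\le1$ the function $\partial_\e Z$ is bounded and continuous, and it is $C^1$ where $a<s<b$. Moreover $Y=\partial_\e Z(0,\cdot)-w$ on $(-\infty,b)\setminus\{a\}$, where $w=\tau\dot G\,\mathbf 1_{(a,b)}$ is integrable and is $C^1$ on $(a,b)$. This gives the regularity of $Y$. Since $\partial_\lambda\rho_\lambda=-\tau\circ\rho_\lambda$,
\[
\frac{G_\e(s)-G_0(s)}{\e}=\frac1\e\int_0^\e\partial_\e Z(\lambda,\rho_\e(s))\,d\lambda-\frac1\e\int_0^\e w(\rho_\lambda(s))\,d\lambda .
\]
Fix $[t-\delta,t]\subset(a,b)$. As $\e\to0$, the two averages tend to $\partial_\e Z(0,\cdot)$ and $w$ in $C^1[t-\delta,t]$. On $(-\infty,t]$ the first converges pointwise and boundedly. The second converges in $L^1$, because $w\circ\rho_\lambda\to w$ in $L^1$; this is clear for $w\in C_c(a,b)$ and follows in general by density. We can therefore pass to the limit in each term of \eqref{split}. For $F_\e$ the same argument applies with $Z(\e,s)=f(\phi_1(\e,q(s)))$ and $w=\tau\dot F\,\mathbf 1_{(a,b)}$.
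\end{proof}

\begin{theorem}[Corrected Noether-type theorem]\label{main}
If the action \eqref{action} is invariant along an extremal $q$, then
\begin{equation}\label{J}
J(t)=\tau L+(\xi-\tau\dot q)\,p+\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^t\int_t^b\frac{X(s)P(r)+Y(s)R(r)}{(r-s)^{1+\alpha}}\,dr\,ds
\end{equation}
is constant on $(a,b)$.
\end{theorem}

\begin{proof}
Differentiating \eqref{invariance} with respect to $t_2$ gives $L_\e=(L_0\circ\rho_\e)\,\dot\rho_\e$. Differentiate this identity at $\e=0$, with $t$ fixed. By \eqref{Le} and Lemma \ref{var},
\[
-\frac{d}{dt}(\tau L)=\eta\,\partial_2L+\dot\eta\,\partial_3L+P\,\Dp X+R\,\Dp Y .
\]
By \eqref{EL}, the definition of $p$, and \eqref{marchaud},
\[
\frac{d}{dt}(\eta p)=\eta\,\partial_2L+\dot\eta\,\partial_3L+X\,\Dm P+Y\,\Dm R .
\]
Subtract the first equation from the second and apply Lemma \ref{green}:
\[
\frac{d}{dt}(\tau L+\eta p)=-\frac{d}{dt}\bigl(B[X,P]+B[Y,R]\bigr).
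\]
This says that $\dot J=0$.
\end{proof}

The part of the integral in \eqref{J} over $s<a$ involves no values of $q$ outside $[a,b]$. It equals $\int_t^b k(r-a)\bigl(X(a-)P(r)+Y(a-)R(r)\bigr)dr$, prefactor included.

\begin{corollary}[Autonomous problems]\label{energy}
If $L$ does not depend explicitly on $t$, then along every extremal
\begin{equation}\label{E}
E=\dot q\,p-L+\int_a^t\int_t^b m(r-s)\bigl(\dot F(s)P(r)+\dot G(s)R(r)\bigr)dr\,ds
\end{equation}
is constant on $(a,b)$.
\end{corollary}

\begin{proof}
Take $\phi_1(\e,q)=q$ and $\phi_2(\e,t)=t+\e$. Since $\Dp$ commutes with translations, $L_\e(t)=L_0(t-\e)$, so \eqref{invariance} holds. Here $X=-\dot F$ and $Y=-\dot G$ on $(a,b)$, and both vanish to the left of $a$. Thus $E=-J$.
\end{proof}

\subsection{Comparison with the series formulation}
\label{compare}

The proof is complete, and this subsection only relates the result to the formula of \cite{LFC}. Let ${}_aI_t^\beta$ and ${}_tI_b^\beta$ be the Riemann--Liouville integrals, with kernel $|t-s|^{\beta-1}/\Gamma(\beta)$ on $[a,t]$ and $[t,b]$ respectively. A pair $(x,y)$ satisfies condition $(\mathcal C)$ if $x,y\in C^\infty[a,b]$ and both $y^{(j)}\,{}_aI_t^{j-\alpha}(x-x(a))$ and $x^{(j)}\,{}_tI_b^{j-\alpha}y$ tend to zero uniformly as $j\to\infty$. For such a pair put
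\[
\Sigma[x,y]=\sum_{j=0}^\infty\Bigl((-1)^jy^{(j)}\,{}_aI_t^{j+1-\alpha}(x-x(a))+x^{(j)}\,{}_tI_b^{j+1-\alpha}y\Bigr).
\]
Theorem 3.8 of \cite{LFC} asserts that, if the action is invariant and $(\xi,P)$ satisfies $(\mathcal C)$, then
\begin{equation}\label{K}
K=\xi p+\Sigma[\xi,P]+\tau\Bigl(L-\dot q\,\partial_3L-\alpha\bigl(P\;\CD F+R\;\CD G\bigr)-R\;\CD\bigl(\dot q\,g'(\dot q)\bigr)\Bigr)
\end{equation}
is constant along solutions of \eqref{EL}. The correct statement in terms of series is the following.

\begin{corollary}[Series form]\label{series}
In Theorem \ref{main}, suppose that the restrictions of $(X,P)$ and $(Y,R)$ to $(a,b)$ extend to pairs satisfying $(\mathcal C)$. Let $c_F$ and $c_G$ be the limits of $\tau\dot F$ and $\tau\dot G$ as $t\downarrow a$. Then
\[
\frac{d}{dt}\bigl(\tau L+\eta p+\Sigma[X,P]+\Sigma[Y,R]\bigr)=k(t-a)\,(c_FP+c_GR).
\]
\end{corollary}

\begin{proof}
We recall the telescoping argument behind the transfer formula of \cite{BCG}. Let $U_n$ and $V_n$ be the sums over $j\le n$ of the first and of the second terms of $\Sigma[x,y]$. Then $U_n(a)=V_n(b)=0$ and
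\[
\dot U_n=y\;\CD x+(-1)^ny^{(n+1)}\,{}_aI_t^{n+1-\alpha}(x-x(a)),\qquad
\dot V_n=-x\,\RD y+x^{(n+1)}\,{}_tI_b^{n+1-\alpha}y .
\]
Under $(\mathcal C)$ the series therefore converges, and its derivative is $y\;\CD x-x\,\RD y$.

By \eqref{XY}, $X(a+)-X(a-)=-c_F$. Hence $\Dp X=\CD X-c_F\,k(t-a)$, where the Caputo derivative uses the value $X(a+)$. By \eqref{prod}, the derivative of $\Sigma[X,P]-B[X,P]$ is $c_F\,k(t-a)P$. The same computation applies to $(Y,R)$, and Theorem \ref{main} finishes the proof.
\end{proof}

\begin{remark}
Suppose that $\tau=0$, that $f(q)=q$, and that $g$ is constant or $\phi_1$ is a translation. Then $X=\xi$ on $(a,b)$ and $Y=0$, so the pair $(Y,R)$ drops out and the argument above proves that $K$ is constant.

In general the proof in \cite{LFC} fails at three points. The factor $f'(q)$ is lost when the series is introduced. The term containing $R$ is integrated by parts on a subinterval without boundary terms. Finally, treating time as a dependent variable requires an Euler--Lagrange equation for that variable, which does not follow from \eqref{EL}. This last gap is the one identified in \cite{CS} for the argument of \cite{FT}.
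\end{remark}

\section{Counterexamples and Jerk Systems}
\label{examples}

\subsection{Example 1: the original statement is false}
\label{ex1}

Let $f$ and $g$ be the identity, and take the $C^2$ Lagrangian
\begin{equation}\label{counter}
L=\frac{q^2}{2}+\frac{|t-b|^{2+\alpha}}{\Gamma(3+\alpha)}\;\CD\dot q .
\end{equation}
Along every curve, $P=0$ and $R=(b-t)^{2+\alpha}/\Gamma(3+\alpha)$. Euler's beta integral gives ${}_tI_b^{1-\alpha}R=(b-t)^3/6$, so $p=\RD R=(b-t)^2/2$. Equation \eqref{EL} reads $\dot p=q$, and its only solution is
\[
q(t)=t-b .
\]

Consider time translations, so that $\xi=0$ and $\tau=1$. Every translate of $q$ has constant velocity, whose Caputo derivative vanishes for any terminal. Hence $L_\e(t)=q(t-\e)^2/2=L_0(t-\e)$, and the action is invariant along every solution, under both readings in Remark \ref{terminal}. Condition $(\mathcal C)$ holds because $\xi=P=0$. Nevertheless \eqref{K} gives
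\[
K=\frac{(t-b)^2}{2},
\]
which is not constant. This disproves \cite[Theorem 3.8]{LFC} for every $\alpha\in(0,1)$. In contrast, $Y=0$ and \eqref{J} gives $J=L-\dot q\,p=0$.

If $|t-b|$ is replaced by $|q|$ in \eqref{counter}, the Lagrangian becomes autonomous. Since $\CD\dot q=0$ along $q=t-b$, this curve is still an extremal, with the same $K$. So \cite[Corollary 3.9]{LFC}, which asserts that $K$ is constant for autonomous problems under time translations, is also false.

\subsection{Example 2: the nonlocal term is necessary}

Let $f(q)=q$ and $g=0$. Choose a nonzero $\psi\in C_c^\infty(a,b)$ with $\psi\ge0$, and a smooth function $V$ on $\R$ such that
\[
V'(t)=-\psi'(t)\,\frac{(t-a)^{1-\alpha}}{\Gamma(2-\alpha)}-\Dm\psi(t),
\]
where the first term is zero off the support of $\psi$. By \eqref{EL}, $q(t)=t$ is an extremal of the smooth autonomous Lagrangian
\[
L=\tfrac12\dot q^2+V(q)+\psi(q)\;\CD q .
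\]
Between $a$ and the support of $\psi$ we have $P=R=0$ and $K=L-\dot q\,p=V(t)-\frac12$. On that interval
\[
\dot K=-\Dm\psi(t)=\int_0^\infty m(h)\,\psi(t+h)\,dh>0 .
\]
Thus \eqref{K} cannot be repaired by replacing $\partial_3L$ with $p$, nor by changing the terms that carry a factor $P(t)$ or $R(t)$. The double integral in \eqref{E} compensates exactly for this drift.

\subsection{Example 3: two jerk Lagrangians}

Let $\alpha=\frac12$. The first example of \cite{LFC} has the form
\[
L=\tfrac A2\dot q^2-\tfrac12v^2+\tfrac12u^2+V(q),\qquad u={}^C_aD_t^{1/2}q,\quad v={}^C_aD_t^{1/2}\dot q .
\]
Here $P=u$ and $R=-v$. By Corollary \ref{energy}, the quantity conserved along extremals is
\[
\tfrac A2\dot q^2-V(q)+\frac{v^2-u^2}{2}-\dot q\;{}_tD_b^{1/2}v
+\frac1{2\sqrt\pi}\int_a^t\int_t^b\frac{\dot q(s)u(r)-\ddot q(s)v(r)}{(r-s)^{3/2}}\,dr\,ds .
\]

The third example of \cite{LFC} is
\[
L=\tfrac12v^2+t\,\frac{\dot q}{q},\qquad v={}^C_aD_t^{1/2}\ln\dot q,
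\]
which is invariant under $q\mapsto e^\e q$. We take $q,\dot q>0$ on $[a,b]$, so that the singularities of $L$ and of the logarithm play no role. Now $\tau=0$, $\xi=q$, $P=0$, $R=v$, and $Y=1$ on both intervals in \eqref{XY}. Hence
\[
J=t+\frac{q}{\dot q}\;{}_tD_b^{1/2}v+{}_tI_b^{1/2}v .
\]
The quantity given in \cite{LFC} lacks the last term, so its derivative is ${}_tD_b^{1/2}v$. This cannot vanish on an interval, because \eqref{EL} reads $\frac{d}{dt}\bigl(\dot q^{-1}\,{}_tD_b^{1/2}v\bigr)=-1/q$.

\section{Conclusions}
\label{concl}

The conservation law in \cite[Theorem 3.8]{LFC} fails, even along affine extremals. The principle behind it survives: under the regularity assumptions of Section \ref{noether}, every symmetry of the action \eqref{action} yields the explicit constant of motion \eqref{J}. Once Caputo derivatives are read as Marchaud derivatives of functions with a constant past, the proof consists of subtracting two equations and applying the product identity \eqref{prod}. We have not determined how far the interior regularity in Definition \ref{extremal} can be lowered.

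\begin{thebibliography}{99}

\bibitem{Riewe}
F.~Riewe, Nonconservative Lagrangian and Hamiltonian mechanics, \emph{Phys. Rev. E} 53 (1996), 1890--1899.

\bibitem{FT}
G.~S.~F. Frederico and D.~F.~M. Torres, A formulation of Noether's theorem for fractional problems of the calculus of variations, \emph{J. Math. Anal. Appl.} 334 (2007), 834--846.

\bibitem{FM}
R.~A.~C. Ferreira and A.~B. Malinowska, A counterexample to a Frederico--Torres fractional Noether-type theorem, \emph{J. Math. Anal. Appl.} 429 (2015), 1370--1373.

\bibitem{CS}
J.~Cresson and A.~Szafra\'nska, About the Noether's theorem for fractional Lagrangian systems and a generalization of the classical Jost method of proof, \emph{Fract. Calc. Appl. Anal.} 22 (2019); arXiv:1802.01735.

\bibitem{AKPS}
T.~M. Atanackovi\'c, S.~Konjik, S.~Pilipovi\'c and S.~Simi\'c, Variational problems with fractional derivatives: invariance conditions and N\"other's theorem, \emph{Nonlinear Anal.} 71 (2009), 1504--1517; arXiv:1101.2962.

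\bibitem{BCG}
L.~Bourdin, J.~Cresson and I.~Greff, A continuous/discrete fractional Noether's theorem, \emph{Commun. Nonlinear Sci. Numer. Simul.} 18 (2013); arXiv:1203.1206.

\bibitem{LFC}
M.~J. Lazo, G.~S.~F. Frederico and P.~M. Carvalho-Neto, Noether-type theorem for fractional variational problems depending on fractional derivatives of functions, \emph{Appl. Anal.} (2021); arXiv:1908.11414.

\bibitem{SKM}
S.~G. Samko, A.~A. Kilbas and O.~I. Marichev, \emph{Fractional Integrals and Derivatives: Theory and Applications}, Gordon and Breach, 1993.

\bibitem{ACV}
M.~Allen, L.~Caffarelli and A.~Vasseur, A parabolic problem with a fractional time derivative, \emph{Arch. Ration. Mech. Anal.} 221 (2016), 603--630.

\bibitem{WF}
J.~A. Wheeler and R.~P. Feynman, Classical electrodynamics in terms of direct interparticle action, \emph{Rev. Mod. Phys.} 21 (1949), 425--433.

\bibitem{BS}
B.~Bakker and A.~Scheel, Spatial Hamiltonian identities for nonlocally coupled systems, \emph{Forum Math. Sigma} 6 (2018); arXiv:1712.08912.

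\bibitem{HL}
C.~Heredia and J.~Llosa, Non-local Lagrangian mechanics: Noether theorem and Hamiltonian formalism, \emph{J. Phys. A} 54 (2021); arXiv:2105.10442.

\bibitem{Luk}
S.~Yu. Lukashchuk, Conservation laws for time-fractional subdiffusion and diffusion-wave equations, \emph{Nonlinear Dyn.} 80 (2015); arXiv:1405.7532.

\end{thebibliography}

\end{document}
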